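# THE EXACT CONDITION ON THE NETS IN BILLINGSLEY'S THEOREM ON FUNCTIONS OF MIXING SEQUENCES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Let $\eta_n=f(\cdots,x_{n-1},x_n,x_{n+1},\cdots)$ be a function of a strictly stationary sequence with strong mixing coefficient $\alpha(n)$, and let $\eta_0$ have a continuous distribution function $F$. In [4], Billingsley obtained the weak convergence of the empirical process of $\{\eta_n\}$ for $\phi$-mixing $\{x_n\}$ (cf. Theorem 22.2 in [4]). He assumed that $x_{-k},\cdots,x_k$ determine the events $\{\eta_0\le t\}$ for a set of $t$ whose image under $F$ is a $\rho_k$-net, with $\rho_k$ exponentially small. Sen [16] relaxed the mixing condition, and Yoshihara [18] replaced it by $\alpha(n)=O(n^{-3-\delta})$ while keeping the exponential nets.

This note determines how coarse the nets may be. Let $\rho_k$ be positive and nonincreasing. If $\alpha(n)=O(n^{-1-\delta})$ for some $\delta>0$ and $\sum\rho_k(k^{-1}\log k)^{1/2}<\infty$, the whole conclusion of the theorem holds. If $\sum\alpha(n)<\infty$ and $\sum\rho_kk^{-1/2}<\infty$, the covariance series converge absolutely and the finite-dimensional distributions converge. For every such $\{\rho_k\}$ for which one of the two series in $\rho_k$ diverges, the corresponding conclusion fails for some function of independent variables (Section 6).

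**1. The main results.** Let $\{x_n\}$ be a strictly stationary real sequence, let $\mathfrak M_a^b$ be the $\sigma$-algebra generated by $x_i$, $a\le i\le b$, and put

$$\alpha(n)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathfrak M_{-\infty}^0,\ B\in\mathfrak M_n^\infty\}.$$

Let $\eta_n=f(\cdots,x_{n-1},x_n,x_{n+1},\cdots)$, where $f$ is measurable with values in $[0,1]$. Throughout, the distribution function $F$ of $\eta_0$ is continuous, and $\{\rho_k,\ k\ge1\}$ is positive and nonincreasing. Put

$$g_t(u)=I(u\le t)-F(t),\qquad Z_n(t)=n^{-1/2}\sum_{i=1}^ng_t(\eta_i),\qquad 0\le t\le1. \tag{1}$$

We say that $\{\eta_n\}$ *has $\rho_k$-nets* if there are $\mathfrak M_{-k}^k$-measurable variables $\eta_{k,0}$ and sets $H_k\subset[0,1]$ such that

(i) $I(\eta_0\le t)=I(\eta_{k,0}\le t)$ a.s. for each $t\in H_k$;

(ii) every point of $[0,1]$ is within $\rho_k$ of $F(H_k)$;

(iii) the sets $H_k$ increase.

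This is the hypothesis of [4] and [18] without the exponential rate. Theorems 1 and 2 need only a weaker one: there are $\mathfrak M_{-k}^k$-measurable variables $\zeta_k$ with

$$|F(\eta_0)-\zeta_k|\le2\rho_k\quad\text{a.s.} \tag{2}$$

To see that nets give (2), choose a finite subset of $F(H_k)$ which cuts $[0,1]$ into intervals of length at most $4\rho_k$. By (i), the interval containing $F(\eta_0)$ is a.s. a function of $\eta_{k,0}$. Take its midpoint as $\zeta_k$.

**Theorem 1.** *Suppose that $\{\eta_n\}$ has $\rho_k$-nets, or only that* (2) *holds. If $\sum\alpha(n)<\infty$ and*

$$\sum_{k}\rho_k\,k^{-1/2}<\infty, \tag{3}$$

*then the series*

$$\Gamma(s,t)=\sum_{k=-\infty}^\infty Eg_s(\eta_0)g_t(\eta_k) \tag{4}$$

*converges absolutely, uniformly in $s,t$. The finite-dimensional distributions of $Z_n$ converge to those of a centered Gaussian random function $Z$ with covariance $\Gamma$.*

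**Theorem 2.** *Suppose that $\{\eta_n\}$ has $\rho_k$-nets, or only that* (2) *holds. If $\alpha(n)=O(n^{-1-\delta})$ for some $\delta>0$ and*

$$\sum_{k}\rho_k\Big(\frac{\log k}{k}\Big)^{1/2}<\infty, \tag{5}$$

*then $Z_n\xrightarrow{\mathscr D}Z$ in $D[0,1]$ and $P(Z\in C)=1$.* (cf. Theorem 22.2 in [4], Theorem 2 in [18].)

Theorem 3 in Section 6 shows that (3) and (5) are exact. For example, nets with $\rho_k\asymp k^{-1/2}(\log k)^{-b}$ guarantee finite-dimensional convergence precisely when $b>1$, and weak convergence precisely when $b>3/2$. The converse concerns the nets only; we do not claim that the mixing rate in Theorem 2 is the weakest possible.

That rate is the one obtained by Rio for $\eta_n=x_n$ (Theorem 7.2 in [15]). For functions of mixing sequences, polynomial approximation rates were allowed by Berkes and Philipp [3], with $\alpha(n)=O(n^{-8})$, and by Borovkova, Burton and Dehling [5], under absolute regularity. For independent $x_n$, the theorem of Berkes, Hörmann and Schauer [2] covers $\rho_k=O(k^{-4-\delta})$. If $f$ is also one-sided, those of Dedecker and Prieur [8] and Dedecker [6] cover $\rho_k=O(k^{-1-\delta})$, which is the best published rate known to us. Wu [17] and Phandoidaen and Richter [14] assume smoothness of conditional distributions, and the recent theorem of [7] requires the observations themselves to be mixing.

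As to Theorem 1, Theorem 18.6.3 in [10] gives the central limit theorem when $\sum\rho_k<\infty$. For one-sided functions of independent variables, the central limit theorem under (3) also follows from the criterion of Maxwell and Woodroofe [12].

The order $k^{-1/2}$ has a simple explanation. Among $k$ consecutive observations, only about $k\rho_k$ are so near $t$ that remote coordinates can move them across $t$, and this number has to be compared with $k^{1/2}$. Theorem 2 is proved by chaining with brackets (cf. [13]). The main step is Lemma 2, which shows that the undecided observations seldom form much larger clusters.

**2. Brackets and a lemma.** The letter $K$ stands for positive constants which may depend on $\delta$ and on the sequences $\alpha$ and $\rho$. If $\xi$ is $\mathfrak M_{-\infty}^0$-measurable and $\xi'$ is $\mathfrak M_n^\infty$-measurable, then (cf. Theorem 17.2.1 in [10])

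$$|\mathrm{Cov}(\xi,\xi')|\le4\|\xi\|_\infty\|\xi'\|_\infty\alpha(n),\qquad E|E(\xi'|\mathfrak M_{-\infty}^0)-E\xi'|\le4\|\xi'\|_\infty\alpha(n). \tag{6}$$

Almost surely, $Z_n$ is the empirical process of $\{F(\eta_i)\}$ composed with $F$. So in Sections 2–5 we may assume that $\eta_0$ is uniformly distributed.

For $j\ge0$ let $d_j=\lceil j/2+2\log_2(j+1)\rceil$ and $T_j=2^{-d_j}\mathbb Z\cap[0,1]$. These grids increase, and

$$|T_j|\le3\cdot2^{j/2}(j+1)^2. \tag{7}$$

Put

$$a_j=\sum_{r=0}^j2^{-(j-r)/8}\{4\cdot2^{r/2}\rho_{2^r}+2(r+1)^{-2}\}.$$

Then

$$a_j\ge(j+1)^{-2},\qquad a_j\le2^{1/8}a_{j+1}. \tag{8}$$

Since $\rho_k$ is monotone, (3) implies $\sum a_j<\infty$, and (5) implies $\sum a_j(j+1)^{1/2}<\infty$.

For each $r\le j$, enlarge $[\zeta_{2^r}-2\rho_{2^r},\zeta_{2^r}+2\rho_{2^r}]\cap[0,1]$ to the smallest closed interval with endpoints in $T_r$. Let $[l_0^j,u_0^j]$ be the intersection of these intervals, and define $l_i^j,u_i^j$ by shifting. These variables take values in $T_j$ and are $\mathfrak M_{i-2^j}^{i+2^j}$-measurable. The intervals $[l_i^j,u_i^j]$ decrease in $j$, contain $\eta_i$, and have length at most $2^{-j/2}a_j$. Put

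$$h_i^j(t)=I(u_i^j\le t),\qquad h_i^\infty(t)=I(\eta_i\le t),\qquad\chi_i^j(t)=I(l_i^j\le t<u_i^j).$$

For $j\le J\le\infty$ we then have

$$0\le h_i^J(t)-h_i^j(t)\le\chi_i^j(t),\qquad\chi_i^{j+1}(t)\le\chi_i^j(t),\qquad E\chi_i^j(t)\le\tau_j:=2\cdot2^{-j/2}a_j. \tag{9}$$

As functions of $t$, both $h_i^j$ and $\chi_i^j$ are right-continuous step functions with jumps only in $T_j$.

Let $\mathscr H$ be the family of all sequences $\{h_i^J(t)\}_i$ with $0\le J\le\infty$ and $0\le t\le1$, and put

$$\Delta_j=\sup_{h,h'\in\mathscr H}\ \sum_{2^{j+2}<k\le2^{j+3}}|\mathrm{Cov}(h_0,h'_k)|.$$

**Lemma 1.** *If $\sum\alpha(n)<\infty$ and* (3) *holds, then $\sum\Delta_j<\infty$.*

**Proof.** Fix $j$. Write $L=2^{j+2}$, $\alpha=\alpha(2^j)$ and $A_j=9+2\sum_{r<j}\Delta_r$. Then

$$\sum_{|k|\le L}|\mathrm{Cov}(h_0,h_k)|\le A_j\qquad(h\in\mathscr H). \tag{10}$$

Write $h=h^J(t)$ as $y+z$, where $y=h^{\min(j,J)}(t)\in\mathscr H$ and $0\le z_i\le\chi_i^j(t)$. Decompose $h'=y'+z'$ in the same way. For $k>L$, (6) and (9) give

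$$|\mathrm{Cov}(y_0,y'_k)|\le4\alpha,\qquad|\mathrm{Cov}(z_0,z'_k)|\le\max(Ez_0z'_k,\ Ez_0Ez'_k)\le\tau_j^2+4\alpha.$$

Let $\sigma_k$ be the sign of $\mathrm{Cov}(z_0,y'_k)$ and $S=\sum_{L<k\le2L}\sigma_k(y'_k-Ey'_k)$. Then $|S|\le L$, and $ES^2\le LA_j$ by (10). Hence

$$\sum_{L<k\le2L}|\mathrm{Cov}(z_0,y'_k)|=Ez_0S\le E\chi_0^j(t)|S|\le\tau_j(LA_j)^{1/2}+4L\alpha.$$

The terms $\mathrm{Cov}(y_0,z'_k)=\mathrm{Cov}(y_{-k},z'_0)$ satisfy the same bound. Altogether,

$$\Delta_j\le8a_jA_j^{1/2}+16a_j^2+64\cdot2^j\alpha(2^j)\le\varepsilon_jA_j,$$

where $\sum\varepsilon_j<\infty$. Thus $A_{j+1}\le(1+2\varepsilon_j)A_j$, and $A_j$ is bounded. ∎

**3. Proof of Theorem 1.** Lemma 1 gives the assertion on (4), and therefore $EZ_n(s)Z_n(t)\to\Gamma(s,t)$. Put

$$Z_n^J(t)=n^{-1/2}\sum_{i=1}^n\{h_i^J(t)-Eh_i^J(t)\}.$$

By (9), for every $j$,

$$\sup_nE|Z_n(t)-Z_n^J(t)|^2\le(2^{j+3}+1)\tau_J+8\sum_{r\ge j}\Delta_r. \tag{11}$$

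So the left side tends to $0$ as $J\to\infty$.

A linear combination of values of $Z_n^J$ is the normalized sum of a bounded stationary sequence with summable strong mixing coefficients. By Theorem 18.5.4 in [10], it converges to the centered normal law, possibly degenerate, whose variance is the limit of its variances. By (11), these limiting variances converge as $J\to\infty$ to the one determined by $\Gamma$. Theorem 4.2 in [4] completes the proof. ∎

**4. Two further lemmas.** In this section the hypotheses of Theorem 2 are in force, and we may take $\delta\le1$. Put

$$q=2+\delta,\qquad p=1+\delta/3,\qquad e^{\kappa_j}=2\cdot2^{j(1/2+\delta/4)},\qquad N_j(t)=\sum_{i=1}^{2^j}\chi_i^j(t).$$

Under polynomial mixing, $N_j(t)$ need not have exponential tails on the scale $2^{j/2}a_j$. It acquires them once we subtract a small variable which does not depend on $t$.

**Lemma 2.** *There are a constant $\Lambda\ge1$ and $\mathfrak M_{1-2^j}^{2^{j+1}}$-measurable variables $W_j$, $0\le W_j\le2^j$, with the following property. If $\ell_j=\Lambda2^{j/2}a_j$ and $X_j(t)=(N_j(t)-W_j)^+/\ell_j$, then for all $j$ and $t$*

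$$EW_j^q\le\Lambda^q2^{pj},\qquad X_j(t)\le\kappa_j,\qquad Ee^{X_j(t)}\le2. \tag{12}$$

**Proof.** First fix $M=2^r$ so large that $96M^{-1/8}\le1/40$ and $M^{\delta/3}\ge21^3$. Next we shall choose $j_0\ge r$, independently of $\Lambda$. Last, take $\Lambda\ge40M$ so large that $2^j/\ell_j\le\log2$ for $j<j_0$. Then (12) holds for $j<j_0$ with $W_j=0$.

Let $j\ge j_0$, and assume the assertion for $j-r$. Put $k=2^j$ and $m=k/M$. For $b=1,\cdots,M$ let $W^b$ and $X^b(t)$ be the shifts of $W_{j-r}$ and $X_{j-r}(t)$ by $(b-1)m$. They are $\mathfrak M_{(b-2)m+1}^{(b+1)m}$-measurable, so (6) applies with $\alpha(m)$ to indices differing by at least 4. By (8), $\ell_{j-r}\le M^{-3/8}\ell_j$. Since $\chi_i^j\le\chi_i^{j-r}$,

$$N_j(t)\le\ell_jV(t)+\sum_bW^b,\qquad\text{where}\quad V(t)=M^{-3/8}\sum_bX^b(t). \tag{13}$$

We first show that

$$E\exp\{V(t)\wedge\kappa_j\}\le3/2. \tag{14}$$

Let $\sigma=4M^{-3/8}\le1$. The exponential series and the inequality $2z^2\le z+z^3$ $(z\ge0)$ give $e^{\sigma u}\le1+2\sigma u+3\sigma^3e^u$ for $u\ge0$. By (9), $EX^b(t)\le EN_{j-r}(t)/\ell_{j-r}\le2/\Lambda$. Hence $\mu=Ee^{\sigma X^b(t)}$ satisfies

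$$\mu\le2,\qquad\mu^{M/4}\le(1+4/\Lambda+6\sigma^3)^{M/4}\le\exp(M/\Lambda+96M^{-1/8})\le e^{1/20}.$$

Let $V_c=\sigma\sum_{b\equiv c\ (\mathrm{mod}\ 4)}X^b(t)$. If $V'$ is a partial sum of $V_c$ and $\sigma X^b(t)$ is the next term, then

$$\exp\{(V'+\sigma X^b(t))\wedge\kappa_j\}\le\exp\{V'\wedge\kappa_j\}\,e^{\sigma X^b(t)},$$

and both factors are at most $e^{\kappa_j}$. Applying (6) to the successive terms, we get

$$E\exp\{V_c\wedge\kappa_j\}\le\mu^{M/4}+4\cdot2^Me^{2\kappa_j}\alpha(m).$$

As $e^{2\kappa_j}\alpha(m)=O(k^{-\delta/2})$, the right side is at most $9/8$ if $j_0$ is large. Since $V(t)\le\max_cV_c$, we have $\exp\{V(t)\wedge\kappa_j\}-1\le\sum_c(\exp\{V_c\wedge\kappa_j\}-1)$, and (14) follows.

For the second sum in (13), we single out the largest term, in the spirit of Hoffmann-Jørgensen [9]. That term and its neighbors within distance 3 contribute at most

$$R_1=7\max_bW^b.$$

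If none of the other terms exceeds $\ell_j/(4M)$, they contribute at most $\ell_j/4$. Otherwise they contribute at most

$$R_2=M\max_{|b-b'|\ge4}W^b\,I\big(W^{b'}>\ell_j/(4M)\big).$$

Define

$$R_3=\ell_j\max_{t\in T_j}(V(t)+\tfrac14-\kappa_j)^+,\qquad W_j=\min(k,\ R_1+R_2+R_3).$$

Then $W_j$ has the required measurability. By (13) and $N_j(t)\le k$, we have $X_j(t)\le(V(t)+\frac14)\wedge\kappa_j$. So $Ee^{X_j(t)}\le\frac32e^{1/4}<2$ by (14).

It remains to bound $EW_j^q$. By Minkowski's inequality it suffices to show that $ER_i^q\le3^{-q}\Lambda^qk^p$ for $i=1,2,3$. By the choice of $M$,

$$\frac{ER_1^q}{\Lambda^qk^p}\le7^qM^{1-p}\le3^{-q}.$$

By (6) and Markov's inequality,

$$\frac{ER_2^q}{\Lambda^qk^p}\le M^{q+2}\{(4M)^qk^{-\delta/6}a_j^{-q}+4m^q\alpha(m)k^{-p}\}.$$

This tends to 0, by (8) and because $m^q\alpha(m)=O(m)$. Finally, $R_3\le\ell_jM\kappa_j$, and $P(R_3>0)\le2|T_j|e^{-\kappa_j}$ by (14). Since $a_j$ is bounded, (7) gives

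$$\frac{ER_3^q}{\Lambda^qk^p}\le k^{\delta/6}(a_jM\kappa_j)^q\cdot3(j+1)^2k^{-\delta/4}\to0.$$

The last two bounds do not involve $\Lambda$, so $j_0$ can be chosen as announced. ∎

**Lemma 3.** *Let $\psi_i$ be either $h_i^{j+1}-h_i^j$ or $\chi_i^j$. If $n\ge(j+1)2^j$, then*

$$E\sup_t\Big|\sum_{i=1}^n\{\psi_i(t)-E\psi_i(t)\}\Big|\le Ka_j\{(j+1)n\}^{1/2}. \tag{15}$$

**Proof.** Let $k=2^j$. In both cases $0\le\psi_i\le\chi_i^j$ and $\psi_i(t)=I(v_i\le t)-I(v'_i\le t)$, where $v_i,v'_i$ are $\mathfrak M_{i-2k}^{i+2k}$-measurable with values in $T_{j+1}$. For $1\le b\le\nu=\lceil n/k\rceil$ put

$$B_b=\{i\le n:(b-1)k<i\le bk\},\qquad S_b(t)=\sum_{i\in B_b}\psi_i(t).$$

Then $S_b(t)$ is $\mathfrak M_{(b-3)k+1}^{(b+2)k}$-measurable. Let $E_b$ be the conditional expectation given $\mathfrak M_{-\infty}^{(b-4)k}$. We split the sum in (15) into

$$\sum_b\{E_bS_b(t)-ES_b(t)\}+\sum_b\{S_b(t)-E_bS_b(t)\}. \tag{16}$$

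For the first sum we use Rio's device of random signs (cf. [15]). For $|\varphi|\le1$ put $\mu_b(\varphi)=\sum_{i\in B_b}\{E_b\varphi(v_i)-E\varphi(v_i)\}$. If $b\le b'$, then by (6)

$$|E\mu_b(\varphi)\mu_{b'}(\varphi)|=\Big|\mathrm{Cov}\Big(\mu_b(\varphi),\sum_{i\in B_{b'}}\varphi(v_i)\Big)\Big|\le8k^2\alpha((b'-b+1)k).$$

So $\mu=\sum_b\mu_b$ satisfies $E\mu(\varphi)^2\le Knk^{-\delta}$. Take $\varphi=\sum_A\pm I_A$, where $A$ runs over the dyadic intervals $[\,\cdot\,,\cdot\,)$ of one length, and average over the signs. This gives $\sum_AE\mu(I_A)^2\le Knk^{-\delta}$.

For $t<1$, the set $[0,t]$ agrees on $T_{j+1}$ with a disjoint union of dyadic intervals, at most one of each length $1,\frac12,\cdots,2^{-d_{j+1}}$. Also $\mu(I_{[0,1]})=0$. Hence, by (8),

$$E\sup_t|\mu(I_{[0,t]})|\le K(j+1)(nk^{-\delta})^{1/2}\le Ka_jn^{1/2}.$$

The same holds with $v'_i$ in place of $v_i$, and this bounds the first sum in (16).

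For the second sum we use an exponential supermartingale with a quadratic correction (cf. [1]). If $|\lambda|\le\frac14$, $x,w\ge0$ and $0\le y\le x+w$, then

$$\exp(\lambda y-4\lambda^2w^2)\le1+\lambda y+9\lambda^2(e^x+w^2). \tag{17}$$

Indeed, if $\lambda y\le1$, use $e^{\lambda y}\le1+\lambda y+\lambda^2y^2$. If $\lambda y>1$ and $y\le2w$, the left side is at most 1. If $\lambda y>1$ and $y>2w$, then $y\le2x$, and $e^{\lambda y}\le4\lambda^2x^2e^{x/2}\le9\lambda^2e^x$.

Now let $X^b(t)$ and $w_b$ be the shifts of $X_j(t)$ and $W_j/\ell_j$ by $(b-1)k$, so that $0\le S_b(t)/\ell_j\le X^b(t)+w_b$. Put

$$Q_b=4w_b^2+9E_bw_b^2+9\max_{t\in T_j}E_be^{X^b(t)}.$$

By (8), (12) and $2p<q$, we have $Ew_b^2\le k^{2p/q-1}a_j^{-2}\le K$. By (6), (7) and (12),

$$E\max_{t\in T_j}E_be^{X^b(t)}\le2+4|T_j|e^{\kappa_j}\alpha(k)\le K.$$

Thus $EQ_b\le K$. From (17),

$$E_b\exp\big[\lambda\{S_b(t)-E_bS_b(t)\}/\ell_j-\lambda^2Q_b\big]\le1.$$

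The exponential here is measurable with respect to the $\sigma$-algebra which defines $E_{b+6}$. Let $D(t)$ and $Q$ be the sums of $\{S_b(t)-E_bS_b(t)\}/\ell_j$ and of $Q_b$ over one residue class of $b$ modulo 6. Successive conditioning gives $E\exp\{\pm\lambda D(t)-\lambda^2Q\}\le1$ for $0<\lambda\le\frac14$. Summing over $t\in T_{j+1}$ and both signs, and using Jensen's inequality, we obtain

$$E\sup_t|D(t)|\le\lambda^{-1}\log(2|T_{j+1}|)+K\lambda\nu.$$

Since $\nu\ge j+1$, we may take $\lambda=\frac14\{(j+1)/\nu\}^{1/2}$. Then $\ell_jE\sup_t|D(t)|\le Ka_j\{(j+1)n\}^{1/2}$. Adding the six classes proves (15). ∎

**5. Proof of Theorem 2.** Write $\|\cdot\|$ for the supremum norm on $[0,1]$. Let $m$ be the largest integer with $(m+1)2^m\le n$. By (9),

$$\|Z_n-Z_n^m\|\le n^{-1/2}\Big\|\sum_{i=1}^n(\chi_i^m-E\chi_i^m)\Big\|+2n^{1/2}\tau_m.$$

Here $n^{1/2}\tau_m\le Ka_m(m+1)^{1/2}$, because $n<(m+2)2^{m+1}$. Apply Lemma 3 to the first term, and also to $Z_n^{j+1}-Z_n^j$ for $J\le j<m$. It follows that

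$$\limsup_{n\to\infty}E\|Z_n-Z_n^J\|\le K\sum_{j\ge J}a_j(j+1)^{1/2}. \tag{18}$$

By (5), the right side tends to 0 as $J\to\infty$.

The step function $Z_n^J$ jumps only at points of $T_J$, where $Z_n$ is a.s. continuous. So its jumps are at most $2\|Z_n-Z_n^J\|$, and

$$\sup_{|t-s|\le2^{-d_J}}|Z_n(t)-Z_n(s)|\le4\|Z_n-Z_n^J\|\quad\text{a.s.}$$

Since $Z_n(0)=0$ a.s., (18) and Theorem 15.5 in [4] show that $\{Z_n\}$ is tight and that all its weak limits are carried by $C$. Theorem 1 identifies the limit. ∎

**6. Functions of independent random variables.**

**Theorem 3.** *Let $\{\rho_k\}$ be any positive nonincreasing sequence, and let the $x_n$ be independent and uniform on $[0,1]$.*

(a) *If the series* (3) *diverges, there is a sequence $\eta_n=f(\cdots,x_{n-1},x_n)$ with uniform marginal distribution and $\rho_k$-nets such that $|Z_n(1/3)|\to\infty$ in probability. In particular,* (4) *does not converge absolutely at $s=t=1/3$.*

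(b) *If the series* (5) *diverges, there is such a sequence with $\sup_t|Z_n(t)|\to\infty$ in probability.*

**Proof.** Let $\beta=0$ in case (a) and $\beta=\frac12$ in case (b). The hypothesis is equivalent to $\sum_j2^{j/2}\rho_{2^j}j^\beta=\infty$. It is preserved when $\rho_k$ is replaced by $\min(\rho_k,k^{-1/2})$, so we assume $\rho_k\le k^{-1/2}$. Let $D_j$ be the least integer with $2^{-D_j}\le\rho_{2^j}$. Then $D_j$ is nondecreasing and $D_j\ge j/2$.

Whenever $j\ge1$ and $D_{j+1}>D_j$, call the position $d=D_j+1$ *active*, and give it the set of lags $L_d=\{l:2^{j-1}<l\le2^j\}$. For other $d$ let $L_d$ be empty. The sets $L_d$ are disjoint. Put $c_d=2^{-d}|L_d|^{1/2}$.

For $i\ge1$, let $j$ be the last index with $D_j=D_i$, and let $d=D_j+1$. Then $d$ is active, $i\le2d$, and $2^{i/2}\rho_{2^i}\le6\cdot2^{(i-j)/2}c_d$. Summing over $i$, we find

$$\sum_dc_d\,d^\beta=\infty. \tag{19}$$

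From each $x_i$ we generate independent fair bits $b_{i,d}$, $d\ge1$, and independent standard normal variables $\xi_{i,v}$, one for each finite binary word $v$. Let $\lambda(d)=0$ in case (a). In case (b), let $\lambda(d)$ be the largest power of 2 less than $d$; note that $d=1$ is never active. Define $\eta_i=\sum_{d\ge1}2^{-d}\epsilon_{i,d}$ digit by digit. For inactive $d$ put $\epsilon_{i,d}=b_{i,d}$, and for active $d$ put

$$\epsilon_{i,d}=I\Big(\sum_{l\in L_d}\xi_{i-l,v}<0\Big),\qquad v=(\epsilon_{i,1},\cdots,\epsilon_{i,\lambda(d)}). \tag{20}$$

As the $L_d$ are disjoint, each digit is a fair bit independent of all the variables available to the earlier digits. So $\eta_i$ is uniform. For $2^{j-1}\le k<2^j$, the first $D_j$ digits of $\eta_0$ are functions of $x_{-k},\cdots,x_0$. Take $H_k=2^{-D_j}\mathbb Z\cap[0,1]$, and let $\eta_{k,0}$ be the midpoint of the dyadic interval given by these digits. Then (i)–(iii) hold.

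(a) Here $v$ is always the empty word, and we drop it. Fix $\varepsilon>0$, and add $\varepsilon n^{-1/2}$ to each $\xi_i$ with $|i|\le n$. Let $\eta'_i$ and $Z'_n$ be the resulting variables. The shift has Euclidean norm at most $\varepsilon\sqrt3$, so it changes the law of $\{\xi_i\}$ by at most $\varepsilon$ in total variation. No digit increases, and therefore

$$Z'_n(1/3)-Z_n(1/3)=n^{-1/2}\,\#\{1\le i\le n:\eta'_i\le1/3<\eta_i\}. \tag{21}$$

Write $1/3=0.t_1t_2\cdots=0.0101\cdots$. For active $d$, let $A_{i,d}$ be the event that $\eta_i$ begins with $t_1\cdots t_{d-1}\,1\,t_d$ and $\eta'_i$ begins with $t_1\cdots t_{d-1}\,0\,t_d$. These events are disjoint in $d$. Since $t_{d+1}\ne t_d$, each of them implies $\eta'_i<1/3<\eta_i$.

Different positions use independent variables. So for fixed $d$, uniformly in $1\le i\le n$,

$$P(A_{i,d})\sim2^{-d}P\Big(-\varepsilon|L_d|n^{-1/2}\le\sum_{l\in L_d}\xi_{i-l}<0\Big)\sim\varepsilon c_d(2\pi n)^{-1/2}.$$

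The events $A_{i,d}$ have a dependence range in $i$ which does not depend on $n$. By Chebyshev's inequality, $n^{-1/2}\sum_iI(A_{i,d})\to\varepsilon c_d(2\pi)^{-1/2}$ in probability. Hence, by (19), the quantity (21) tends to infinity in probability. For every $R>0$ we get

$$P(Z_n(1/3)\le R)-\varepsilon\le P(Z'_n(1/3)\le R)\le P(Z_n(1/3)<-R)+o(1).$$

Thus $\limsup P(|Z_n(1/3)|\le R)\le\varepsilon$, and $\varepsilon$ was arbitrary. Absolute convergence of (4) would make $EZ_n(1/3)^2$ bounded, so it fails too.

(b) For dyadic $t\in[0,1)$, the variable $I(\eta_i\le t)$ depends a.s. on finitely many coordinates. By the central limit theorem for finitely dependent sequences, the variables $Z_n(t)$ and $n^{-1/2}\sum_{i=1}^n\xi_{i,v}$ converge jointly, in finite-dimensional distributions, to a centered Gaussian family $Z(t)$, $G_v$. The $G_v$ are independent and standard normal.

Let $v_d(t)$ consist of the first $\lambda(d)$ digits of $t$, using terminating expansions, and let $\theta_d(t)$ be the distance from $2^{d-1}t$ to the nearest integer. By (20), for $l\in L_d$,

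$$E(\xi_{-l,v}\,|\,\eta_0)=\{2/(\pi|L_d|)\}^{1/2}(1-2\epsilon_{0,d})\,I(v_d(\eta_0)=v).$$

If $l$ belongs to no $L_d$, this conditional expectation is 0. The right side has integral zero over each dyadic interval of length $2^{1-d}$. Integrating over $\{\eta_0\le t\}$ and summing over $l$, we obtain

$$EZ(t)G_v=(8/\pi)^{1/2}\sum_{d:\,v_d(t)=v}c_d\,\theta_d(t).$$

Consequently,

$$E(Z(t)\,|\,\{G_v\})=(8/\pi)^{1/2}\sum_{d\ge2}c_d\,\theta_d(t)\,G_{v_d(t)}, \tag{22}$$

where the sum is finite.

We choose $t$ to make (22) large. Let $w_0=0$ and $w_1=01$. For $r\ge2$, consider the extensions of the word $w_{r-1}$ by $2^{r-2}$ pairs, each equal to $01$ or $10$, and let $w_r$ be the one with the largest $G_w$. The candidates have length $2^r$, so their values are independent standard normal variables, given all $G_v$ with shorter $v$. There are $2^{2^{r-2}}$ candidates. Hence $EG_{w_r}\ge c2^{r/2}$ for $r\ge2$, with an absolute $c>0$, while $EG_{w_0}=EG_{w_1}=0$. Moreover, the digits appended after step $r$ are independent of $G_{w_r}$.

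Let $t_R=0.w_R$. For $2^r<d\le2^{r+1}\le2^R$ we have $v_d(t_R)=w_r$. The factor $\theta_d(t_R)$ depends only on the digits from position $d$ on, so it is independent of $G_{w_r}$. For $d>2^R$ it vanishes. No three consecutive digits of $w_R$ are equal, so $\theta_d(t_R)\ge1/8$ for $d\le2^R-2$. By (19) and (22), with an absolute $c'>0$,

$$E\sup_{t\text{ dyadic}}|Z(t)|\ge EZ(t_R)\ge c'\sum_{4<d\le2^R-2}c_d\,d^{1/2}\to\infty\qquad(R\to\infty).$$

By the theorem of Landau and Shepp [11], the supremum of the absolute values of a countable centered Gaussian family is either integrable or a.s. infinite. Here it is therefore a.s. infinite. Finally, for $u>0$ and every finite set $T$ of dyadic points,

$$\limsup_{n\to\infty}P\big(\sup_t|Z_n(t)|\le u\big)\le P\big(\max_{t\in T}|Z(t)|\le u\big),$$

and the right side can be made arbitrarily small. ∎

When (3) holds and (5) fails, Theorem 1 applies to the sequence of part (b). It then has absolutely summable covariances and Gaussian finite-dimensional limits, although its Kolmogorov–Smirnov statistic tends to infinity in probability.
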